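\documentclass[preprint]{imsart}
\RequirePackage{amsthm,amsmath,amssymb}
\RequirePackage{natbib}
\usepackage[margin=1in]{geometry}

\def\T{{ \mathrm{\scriptscriptstyle T} }}
\def\F{\mathcal{F}}
\def\G{\mathcal{G}}
\def\cH{\mathcal{H}}
\def\cI{\mathcal{I}}
\def\cJ{\mathcal{J}}
\def\Var{\mathrm{Var}}
\def\Cov{\mathrm{Cov}}
\def\eps{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{condition}{Condition}

\begin{document}

\begin{frontmatter}
\title{Testing for a Latent Process in Binomial Time Series: The Exact Mixing Rate for Optimality of the Score Test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\runtitle{Optimality of the Score Test for a Latent Process}
\maketitle

\begin{abstract}
The score test for a latent process in binomial time series regression was derived for a Gaussian process and uses only its covariances. This paper determines the mixing rate under which the test is optimal when Gaussianity is dropped. The numbers of trials are bounded and the latent process is centred, with variance $O(n^{-1/2})$. If the rescaled process is bounded and has strong mixing coefficients $o(h^{-1}\log^2h)$, the law of the observations is shown to approach, in total variation, an explicit law that involves the latent process only through its covariances. For tails of order $\exp(-c|x|^p)$ the rate becomes $o(h^{-1}(\log h)^{2-4/p})$, which is $o(1/h)$ for Gaussian tails. With bounded regressors of full rank and a non-degenerate score variance, the one-sided score test directed at the true covariances is then asymptotically most powerful, the regression parameters being unknown. The rates are exact. For designs in which the overdispersion score is non-degenerate, every non-increasing rate that fails the condition admits a stationary uncorrelated latent process against which the score test is beaten along a subsequence of sample sizes.
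\end{abstract}
\end{frontmatter}

\section{Introduction}\label{Sec: Introduction}

This paper is concerned with the power of tests for a latent process in a time series of binomial counts. \cite{DH2016a} derived a score test for this purpose when the latent process is stationary and Gaussian. They obtained its null distribution for summable autocorrelations and studied its power by simulation. The test matters because an overlooked latent process makes ordinary logistic regression inconsistent -- see \cite{DH2016b}.

In applications the Gaussian assumption is a convenience. The unobserved variation may just as well consist of regime switches or occasional bursts. The score statistic is a quadratic form in the residuals and makes no use of such features. A practitioner who relies on it therefore needs to know whether some other test, designed with full knowledge of the latent law, could have done better.

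Let $x_t$ be a vector of regressors and $\alpha_1,\ldots,\alpha_n$ an unobserved sequence with mean zero. The state variable is
\begin{equation}\label{eq: state}
W_t=x_t^{\T}\beta+\tau^{1/2}\alpha_t ,\qquad \tau\ge0 .
\end{equation}
Conditionally on $\alpha=(\alpha_1,\ldots,\alpha_n)$ the counts $Y_t$ are independent, with binomial density
\[
f(y\mid W_t)=\binom{m_t}{y}\exp\{yW_t-m_tb(W_t)\},\qquad b(W)=\log(1+e^W).
\]
The null hypothesis is $H_0:\tau=0$.

For independent heterogeneity it is classical that the score does not depend on the shape of the mixing distribution -- see \cite{NS1966}, \cite{Chesher1984} and, for local asymptotic optimality, \cite{Gu2016}. Score tests of this kind for mixed models were developed by \cite{Lin1997} and \cite{ZZ2006}. The closest result for serially dependent heterogeneity is that of \cite{CHP2014}, who proved optimality of a test of the same quadratic form against Markov switching parameters. Their observation model is much more general than ours, but their latent process is bounded and its dependence decays geometrically.

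We find the exact condition on the strong mixing coefficients $\nu(h)$. For bounded processes it is
\[
\nu(h)=o\left(\frac{\log^2h}{h}\right),
\]
and there is a corresponding rate for each tail of the form $\exp(-c|x|^p)$. Neither a Markov structure nor stationarity is needed. The condition is weaker than $\sum\nu(h)<\infty$, which is the sharp condition for the central limit theorem for bounded sequences \citep{Ibragimov1962,DMR1994}. It allows the latent process to have long memory.

The source of the rate is simple. When $\tau$ is of order $n^{-1/2}$, a stretch on which the latent process follows a recognisable pattern can be found by scanning once its length $h$ is of order $n^{1/2}\log n$. Mixing limits the expected number of such stretches to about $n\nu(h)/h$, and this tends to zero exactly under the condition above. The main work is to prove that no other form of dependence can be exploited. Strong mixing provides no coupling with independent blocks, and the first predictable stretch might in principle tell the observer where to look for the next.

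Section \ref{Sec: Likelihood} sets out the likelihood and its approximation. Section \ref{Sec: Score} states the results on approximation, optimality and necessity. Section \ref{Sec: Applications} gives examples and Section \ref{Sec: Conclusions} concludes. All proofs are in the appendix.

\section{Likelihood of Parameter Driven Models}\label{Sec: Likelihood}

Write $Q_n$ for the law of $Y=(Y_1,\ldots,Y_n)$ under $\tau=0$, and $P_n$ for its law under \eqref{eq: state} with the same $\beta$. Put
\[
\sigma_t^2=m_t\ddot b(x_t^{\T}\beta),\qquad e_t=Y_t-m_t\dot b(x_t^{\T}\beta),\qquad q_t=e_t^2-\sigma_t^2,\qquad \gamma(s,t)=E(\alpha_s\alpha_t).
\]
The likelihood ratio is the $n$-dimensional integral
\begin{equation}\label{eq: LR}
L_n(y)=\frac{dP_n}{dQ_n}(y)=E\prod_{t=1}^ng_t(y_t,\alpha_t),\qquad
g_t(y,a)=\frac{f(y\mid x_t^{\T}\beta+\tau^{1/2}a)}{f(y\mid x_t^{\T}\beta)} .
\end{equation}
Its score with respect to $\tau$ at zero is
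\begin{equation}\label{eq: score}
S_n=\sum_{t=1}^n\zeta_t,\qquad \zeta_t=\tfrac12\gamma(t,t)\,q_t+e_t\sum_{s<t}\gamma(s,t)\,e_s .
\end{equation}
For a stationary process of unit variance this is the statistic $S_\tau$ of \cite{DH2016a}. Under $Q_n$ the $\zeta_t$ are martingale differences, and
\[
\Omega_n=n^{-1}\Var(S_n)=\frac1{4n}\sum_t\gamma(t,t)^2\Var(q_t)+\frac1n\sum_{s<t}\gamma(s,t)^2\sigma_s^2\sigma_t^2 .
\]

We will compare $P_n$ with the law $\tilde P_n$ defined by
\begin{equation}\label{eq: Ptilde}
\frac{d\tilde P_n}{dQ_n}=\prod_{t=1}^n(1+\tau\zeta_t).
\end{equation}
Under the conditions below every factor is positive for large $n$, so $\tilde P_n$ is a probability measure. It is an observation driven model, and it depends on the latent process only through $\gamma$. Total variation distance is denoted by $\|\cdot\|_{TV}$.

\section{Score Tests}\label{Sec: Score}

\subsection{Approximation of the likelihood}

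The $m_t$ and $x_t$ are non-random. They and the law of $\alpha$ may depend on $n$, but the constants in the conditions do not. Let $\F_s=\sigma(\alpha_u:u\le s)$, $\F^s=\sigma(\alpha_u:u\ge s)$ and
\[
\nu(h)=\sup_s\ \sup_{A\in\F_s,\,B\in\F^{s+h}}|P(A\cap B)-P(A)P(B)| .
\]

\begin{condition}\label{Cond: m}
The numbers of trials satisfy $1\le m_t\le M$.
\end{condition}

\begin{condition}\label{Cond: tail}
$E\alpha_t=0$ for all $t$. For some $p\in(0,\infty]$ and positive constants $c_0,C_0$, either $p<\infty$ and $E\exp(c_0|\alpha_t|^p)\le C_0$ for all $t$, or $p=\infty$ and $|\alpha_t|\le C_0$ for all $t$.
\end{condition}

\begin{condition}\label{Cond: mix}
$\nu(h)\le\bar\nu(h)$ for a fixed sequence with $\bar\nu(h)=o(\Theta_p(h))$, where
\[
\Theta_p(h)=h^{-1}(\log h)^{2-4/p}.
\]
\end{condition}

\begin{theorem}\label{Thm: approx}
Assume Conditions \ref{Cond: m} to \ref{Cond: mix} and let $\tau=\tau_n=O(n^{-1/2})$. Then
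\[
\|P_n-\tilde P_n\|_{TV}\to0 .
\]
Moreover $\Omega_n$ is bounded and, under $Q_n$,
\begin{equation}\label{eq: LAN}
\log L_n=\tau S_n-\tfrac12n\tau^2\Omega_n+o_p(1),
\end{equation}
with $n^{-1/2}S_n\to N(0,\Omega)$ in distribution along any subsequence on which $\Omega_n\to\Omega$. In particular $P_n$ and $Q_n$ are mutually contiguous.
\end{theorem}

No assumption on the regressors is needed here. The theorem implies that if two latent processes satisfy the conditions and share their covariances, then the powers of any test against them differ by $o(1)$.

The proof shows that the optimal predictor of $\alpha_t$ from the past counts is asymptotically linear. Related weak-signal expansions are studied in information theory -- see \cite{PPV1995} and \cite{GSV2005}. Short lags are handled by a martingale calculation. The difficult lags are those near $n^{1/2}$. To treat them we introduce a fictitious, less noisy observation of each block of the latent process, and call a block \emph{marked} if that observation alone reveals structure. The past counts carry too little information about the future to exploit unmarked blocks. A mark is a rare event determined by a single block, so strong mixing does apply to it. With high probability no mark is predictable from the distant past, and the recent counts are too few to predict one by themselves.

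\subsection{Optimality of the score test for existence of a latent process}

Now let the true value $\beta_0$ be unknown and let $\hat\beta$ be the generalized linear model (GLM) estimate.

\begin{condition}\label{Cond: x}
The $x_t$ are uniformly bounded, and the smallest eigenvalue of $n^{-1}\sum_tx_tx_t^{\T}$ is bounded away from zero for large $n$.
\end{condition}

Define
\[
I_n=\frac1n\sum_t\sigma_t^2x_tx_t^{\T},\qquad J_n=\frac1{2n}\sum_t\gamma(t,t)m_tb^{(3)}(x_t^{\T}\beta)x_t,\qquad V_n=\Omega_n-J_n^{\T}I_n^{-1}J_n .
\]
Quantities without an argument are evaluated at $\beta_0$. The one-sided score test of level $\vartheta\in(0,1)$ rejects when
\[
T_n=\frac{n^{-1/2}S_n(\hat\beta)}{V_n(\hat\beta)^{1/2}}>z,\qquad z=\Phi^{-1}(1-\vartheta).
\]
The statistic $\hat Q_\tau(\psi)$ of \cite{DH2016a} is $T_n^2$, with $\gamma$ the autocorrelation function specified by $\psi$. A sequence of tests has \emph{asymptotic level} $\vartheta$ if its null rejection probability has upper limit at most $\vartheta$ along every sequence $\beta_n=\beta_0+O(n^{-1/2})$.

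\begin{theorem}\label{Thm: optimal}
Assume Conditions \ref{Cond: m} to \ref{Cond: x} and $\liminf V_n>0$. Let $\tau=cn^{-1/2}$ with $c>0$. The score test built from the covariances of $\alpha$ has asymptotic level $\vartheta$ and power
\begin{equation}\label{eq: power}
\Phi(cV_n^{1/2}-z)+o(1).
\end{equation}
It is asymptotically most powerful: no sequence of tests of asymptotic level $\vartheta$ has power exceeding \eqref{eq: power} by more than $o(1)$, even if it uses the full law of $\alpha$.
\end{theorem}

\subsection{Necessity of the mixing rate}

Let $V_{n,1}$ be the value of $V_n$ for an uncorrelated latent process of unit variance. Then $T_n$ is the usual overdispersion statistic. Under Conditions \ref{Cond: m} and \ref{Cond: x}, $V_{n,1}$ is bounded away from zero if, for example, $m_t\ge2$ for a positive fraction of the times.

\begin{theorem}\label{Thm: necessary}
Assume Conditions \ref{Cond: m} and \ref{Cond: x} and $\liminf V_{n,1}>0$. Let $p\in(0,\infty]$ and let $\bar\nu$ be a positive non-increasing sequence with $\limsup\bar\nu(h)/\Theta_p(h)>0$. There is a stationary uncorrelated process of unit variance which satisfies Condition \ref{Cond: tail}, has $\nu(h)\le\bar\nu(h)$ for all $h\ge1$, and has the following properties for every $c>0$. At $\tau=cn^{-1/2}$, along a subsequence of sample sizes:
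\begin{description}
\item (a) there is a test whose size tends to zero and whose power is bounded away from zero; the power tends to one if $\limsup\bar\nu(h)/\Theta_p(h)=\infty$;
\item (b) there is a test of asymptotic level $\vartheta$ whose power exceeds that of the score test by an amount bounded away from zero.
\end{description}
\end{theorem}

Part (a) shows that contiguity fails, and with it the conclusion of Theorem \ref{Thm: approx}. For a stationary process of unit variance $V_n\ge V_{n,1}$, so Theorems \ref{Thm: optimal} and \ref{Thm: necessary} combine as follows.

\begin{corollary}\label{Cor: iff}
Assume Conditions \ref{Cond: m} and \ref{Cond: x} and $\liminf V_{n,1}>0$. Fix $c>0$, $p\in(0,\infty]$ and a positive non-increasing sequence $\bar\nu$. Consider the stationary processes of unit variance that satisfy Condition \ref{Cond: tail} with exponent $p$ and have $\nu\le\bar\nu$. The score test built from the true covariances is asymptotically most powerful at $\tau=cn^{-1/2}$ against each of them if and only if $\bar\nu(h)=o(\Theta_p(h))$.
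\end{corollary}

At slower polynomial rates the score test can miss the detection boundary by a power of $n$.

\begin{theorem}\label{Thm: slow}
Assume Conditions \ref{Cond: m} and \ref{Cond: x} and $\liminf V_{n,1}>0$, and let $0<d<1$.
\begin{description}
\item (a) If $\alpha$ is centred and bounded, $\nu(h)=O(h^{-d})$ and $\tau=o(n^{-1/(1+d)})$, then $\|P_n-Q_n\|_{TV}\to0$.
\item (b) There is a stationary, centred, uncorrelated process with values $\pm1$ and $\nu(h)\le h^{-d}$ for which the following holds at $\tau=n^{-1/(1+d)}\log^2n$. Along a subsequence, some test has size tending to zero and power tending to one, while the power of the score test tends to $\vartheta$.
\end{description}
\end{theorem}

\section{Applications}\label{Sec: Applications}

\centerline{\textbf{\textit{Example 1: Autoregression and regime switching}}}

A Gaussian \textsc{ar}$(1)$ process and a symmetric Markov chain on $\{-1,1\}$ can both have autocorrelation $\psi^{|h|}$, for a fixed $|\psi|<1$. Both are geometrically mixing. By Theorem \ref{Thm: approx}, the two series of counts cannot be told apart when $\tau=O(n^{-1/2})$. The same is true of any other process with these covariances that satisfies Conditions \ref{Cond: tail} and \ref{Cond: mix}. The local power of the supremum test of \cite{DH2016a}, computed under Gaussian autoregression, is therefore its local power against all of them.

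\vspace{2mm}
\centerline{\textbf{\textit{Example 2: Unequal spacing and random coefficients}}}

Let $\xi$ be a vector process satisfying the tail and mixing conditions. Let $\alpha_t=z_t^{\T}\xi(u_t)$, with bounded vectors $z_t$ and integer observation times $u_1<u_2<\cdots$. Then $\alpha$ satisfies the same conditions. This covers random variation in the regression coefficients, and series with gaps such as the boat race data in \cite{DH2016a}. The optimal test uses \eqref{eq: score} with the covariances at the actual observation times.

\vspace{2mm}
\centerline{\textbf{\textit{Example 3: Regimes with long memory}}}

For each $l\ge2$ and each time, let a regime of length $l$ begin with probability $l^{-3}$, independently, and give it a fair random sign. Let $\alpha_t$ be the sign of the longest regime covering $t$, with ties resolved in favour of the latest start. If there is none, use an independent sign. The argument for \eqref{eq: episode mixing} below gives $\nu(h)\le2/h$. The autocorrelation at lag $h$ is the probability that one regime governs both times, which is of exact order $1/h$. Thus the autocorrelations are not summable and $\Var(\sum\alpha_t)$ is of order $n\log n$. Theorem \ref{Thm: optimal} still applies.

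\section{Conclusions}\label{Sec: Conclusions}

Optimality of the score test for a latent process depends on the rate of mixing rather than on Gaussianity. Under Conditions \ref{Cond: m} to \ref{Cond: mix}, the covariances are all that the counts can reveal at the detection boundary. The mixing rate is exact for each tail class in Condition \ref{Cond: tail}. When it fails, uncorrelated latent processes exist that are better detected by scanning the residuals.

Necessity is a statement about classes of processes. A particular process may mix more slowly and still leave the score test optimal. We have not treated polynomial tails, unbounded counts, or the subsequent test for serial dependence at a fixed $\tau>0$. The two bounds in Theorem \ref{Thm: slow} differ by a logarithmic factor.

\section{Appendix}

Throughout, $\eps=\tau^{1/2}$ and $C$ denotes a constant. We write $a_n\lesssim a_n'$ for $a_n\le n^{o(1)}a'_n$, uniformly in time indices and blocks. Let $\G_s=\sigma(Y_1,\ldots,Y_s)$. Both $\G_s$ and $\F_s$ are trivial for $s\le0$, and we set $\nu(0)=1$.

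The covariance inequality of \cite{Ibragimov1962} gives, for $\F^{s+h}$-measurable $X$ with $|X|\le1$,
\begin{equation}\label{eq: cov}
E|E(X\mid\F_s)-EX|\le4\nu(h),\qquad \Var\, E(X\mid\F_s)\le8\nu(h).
\end{equation}
This inequality and the next lemma also hold with time reversed.

\begin{lemma}\label{Lem: filter}
Given $\alpha$, let $O_1,\ldots,O_n$ be independent. Suppose $O_s$ has density $g_s(\cdot,\alpha_s)$ with respect to a probability on a finite set, where $|g_s-1|\le\omega\le1/2$. Fix $s_0\ge0$ and put $\cH_s=\F_{s_0}\vee\sigma(O_{s_0+1},\ldots,O_s)$. Let $X$ be bounded and independent of the $O_s$ given $\alpha$. For $s>s_0$,
\begin{equation}\label{eq: Bayes}
\Delta_sX:=E(X\mid\cH_s)-E(X\mid\cH_{s-1})=\left.\frac{\Cov\{X,g_s(y,\alpha_s)\mid\cH_{s-1}\}}{E\{g_s(y,\alpha_s)\mid\cH_{s-1}\}}\right|_{y=O_s}.
\end{equation}
\begin{description}
\item (i) If $X\ge0$ then $|\Delta_sX|\le4\omega E(X\mid\cH_{s-1})$.
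\item (ii) If $X$ is $\F^t$-measurable, $|X|\le1$ and $s_0\le s\le t$, then
\[
\Var\,E(X\mid\cH_s)\le8\nu(t-s_0)1_{\{s_0>0\}}+128\,\omega^2\sum_{h=0}^{t-s_0}\nu(h).
\]
\end{description}
\end{lemma}

\begin{proof}
Equation \eqref{eq: Bayes} is Bayes' formula. Its denominator is at least $1/2$, and $g_s$ differs from its conditional mean by at most $2\omega$. This gives (i).

For (ii), note that $E(X\mid\F_u\vee\cH_{u-1})=E(X\mid\F_u)$. So in the covariance defining $\Delta_uX$ we may replace $X$ by $E(X\mid\F_u)-EX$. Hence
\[
|\Delta_uX|\le4\omega E\{|E(X\mid\F_u)-EX|\mid\cH_{u-1}\},
\]
and $E(\Delta_uX)^2\le128\omega^2\nu(t-u)$ by \eqref{eq: cov}. Sum these orthogonal increments and add the variance of $E(X\mid\F_{s_0})$.
\end{proof}

\vspace{2mm}
\centerline{\textit{The approximation for bounded arrays}}

\begin{proposition}\label{Prop: core}
Assume Condition \ref{Cond: m} and $\tau=O(n^{-1/2})$. Suppose $E\alpha_t=0$, $|\alpha_t|\le A$ with $1\le A\lesssim1$, and $\sum_{h\le n}\nu(h)\lesssim1$, where $A$ and $\nu$ may depend on $n$. Suppose also that for some integers $N=n^{1/2+o(1)}$,
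\begin{equation}\label{eq: N}
\frac nN\,\nu(N)\to0,\qquad \tau A^2N=o(\log n).
\end{equation}
Then $\|P_n-\tilde P_n\|_{TV}\to0$.
\end{proposition}

\begin{proof}
Probabilities and expectations refer to the joint law of the latent process and the counts. We write $e_t(y)$ and $q_t(y)$ for $e_t$ and $q_t$ at $Y_t=y$, and $E_0$ for the average over $y$ under the null law of $Y_t$.

Since $\nu$ is non-increasing, $\nu(h)\lesssim1/(1+h)$ for $h\le n$. By \eqref{eq: cov},
\begin{equation}\label{eq: gamma}
|\gamma(s,t)|\le4A^2\nu(|t-s|)\lesssim1/(1+|t-s|).
\end{equation}
Thus $|\zeta_t|\lesssim1$ and $1+\tau\zeta_t\ge1/2$ for large $n$. The derivatives of $b$ are bounded, so for $|a|\le A$
\begin{equation}\label{eq: Taylor}
g_t(y,a)=1+\eps ae_t(y)+\tfrac12\tau a^2q_t(y)+O(\eps^3A^3),\qquad |g_t-1|\le C\eps A .
\end{equation}
Since $|b^{(3)}|\le\ddot b$, we also have
\begin{equation}\label{eq: mean}
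E(e_t\mid\alpha)=\eps\sigma_t^2\alpha_t+O(\sigma_t^2\tau A^2),\qquad\Var(e_t\mid\alpha)\le C\sigma_t^2 .
\end{equation}
By Lemma \ref{Lem: filter}(ii),
\begin{equation}\label{eq: crude}
\Var\,E(X\mid\G_s)\lesssim n^{-1/2}\qquad\text{if $s\le t$, $X$ is $\F^t$-measurable and $|X|\lesssim1$.}
\end{equation}

\emph{Step 1: reduction to the predictor.}
Put $\mu_t=E(\alpha_t\mid\G_{t-1})$ and $Z_t=\sum_{s<t}\gamma(s,t)e_s$. The conditional densities of $Y_t$ given $\G_{t-1}$ under $P_n$ and $\tilde P_n$, relative to the null law, are
\[
\lambda_t(y)=E\{g_t(y,\alpha_t)\mid\G_{t-1}\},\qquad\tilde\lambda_t(y)=1+\tau Z_te_t(y)+\tfrac12\tau\gamma(t,t)q_t(y).
\]
Let $\delta_t=E_0(\lambda_t-\tilde\lambda_t)^2$, which is $\G_{t-1}$-measurable.

It suffices to show that $\sum_t\delta_t\to0$ in probability. This is a discrete form of the criterion of \cite{KLS1986}, and can be seen as follows. Fix $\kappa>0$ and let $t^*$ be the first $t$ with $\sum_{s\le t}\delta_s>\kappa$. Let $\hat P_n$ use the transitions $\tilde\lambda_t$ for $t<t^*$ and $\lambda_t$ afterwards. Since $\tilde\lambda_t\ge1/2$, the Kullback--Leibler divergence of $P_n$ from $\hat P_n$ is at most $2E\sum_{t<t^*}\delta_t\le2\kappa$. Pinsker's inequality gives $\|P_n-\hat P_n\|_{TV}\le\kappa^{1/2}$. The laws $\hat P_n$ and $\tilde P_n$ agree on $\{t^*>n\}$, so
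\[
\|P_n-\tilde P_n\|_{TV}\le2\kappa^{1/2}+P_n(t^*\le n).
\]

By \eqref{eq: Taylor},
\[
\delta_t\le3\tau\sigma_t^2(\mu_t-\eps Z_t)^2+C\tau^2\{E(\alpha_t^2\mid\G_{t-1})-\gamma(t,t)\}^2+C\tau^3A^6 .
\]
By \eqref{eq: crude}, the sum over $t$ of the last two terms has mean $\lesssim n^{-1/2}$. It remains to prove that
\begin{equation}\label{eq: goal}
\tau\sum_t\sigma_t^2(\mu_t-\eps Z_t)^2\to0\quad\text{in probability.}
\end{equation}

\emph{Step 2: short lags.}
Divide $\{1,\ldots,n\}$ into consecutive \emph{short blocks} $\cI$ of length $w=\lfloor n^{0.49}\rfloor$. The last may be shorter. For each block put
\[
i=i(\cI)=\min\cI-w-1,\qquad v_t=E(\alpha_t\mid\G_i)\quad(t\in\cI).
\]
Then $\mu_t-v_t=\sum_{i<s<t}\Delta_s\alpha_t$, where increments refer to the filtration $\G$ and sums run over $s\ge1$. By \eqref{eq: Bayes} and \eqref{eq: Taylor},
\[
\Delta_s\alpha_t=\eps e_s\Cov(\alpha_s,\alpha_t\mid\G_{s-1})+O(\tau A^3).
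\]
Apply \eqref{eq: crude} to $\alpha_s\alpha_t$ and to $\alpha_s$. This shows that the conditional covariance differs from $\gamma(s,t)$ by a variable with second moment $\lesssim n^{-1/2}$.

Let $\bar e_s=e_s-E(e_s\mid\G_{s-1})$, so that $|e_s-\bar e_s|\le C\eps A$. Then $E\{\Delta_s\alpha_t-\eps\gamma(s,t)\bar e_s\}^2\lesssim n^{-1}$. Write
\[
\mu_t-v_t-\eps Z_t=\sum_{i<s<t}\{\Delta_s\alpha_t-\eps\gamma(s,t)\bar e_s\}-\eps\sum_{s\le i}\gamma(s,t)\bar e_s-\eps\sum_{s<t}\gamma(s,t)(e_s-\bar e_s).
\]
The first two sums have orthogonal terms. By \eqref{eq: gamma}, the three second moments are $\lesssim w/n$, $\lesssim n^{-1/2}/w$ and $\lesssim1/n$. Hence
\[
\tau\sum_tE(\mu_t-v_t-\eps Z_t)^2\lesssim n^{-0.01}.
\]

For a vector indexed by $\cI$, let $|\cdot|$ be the Euclidean norm and let $\|v\|^2=\sum_{t\in\cI}\sigma_t^2v_t^2\le M|v|^2$. We have reduced \eqref{eq: goal} to
\begin{equation}\label{eq: goal2}
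\tau\sum_{\cI}\|v_{\cI}\|^2\to0\quad\text{in probability.}
\end{equation}

\emph{Step 3: a first moment bound.}
We claim that
\begin{equation}\label{eq: L1}
E|v_{\cI}|\lesssim w^{1/2}\nu(w)\lesssim n^{-0.245}.
\end{equation}
This is a form of the Hilbert space covariance inequality of \cite{DP1982}, with a direct proof.

Let $\varsigma$ be a vector of independent fair signs, independent of everything else. Khintchine's inequality gives $|v_{\cI}|\le CE_\varsigma|\varsigma^{\T}v_{\cI}|$. Write $\varsigma^{\T}\alpha_{\cI}=X_\varsigma+X'_\varsigma$, where $X_\varsigma$ is the truncation at $\pm Aw^{1/2}\log n$. By Hoeffding's inequality, $E_\varsigma|X'_\varsigma|\le2Aw\exp(-\frac12\log^2n)$ for every $\alpha$. For fixed $\varsigma$, the variable $\varsigma^{\T}\alpha_{\cI}$ has mean zero, and its conditional mean given $\G_i$ is obtained by first conditioning on $\F_i$. So \eqref{eq: cov} gives
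\[
E|\varsigma^{\T}v_{\cI}|\le4Aw^{1/2}(\log n)\,\nu(w)+2E|X'_\varsigma| .
\]
Averaging over $\varsigma$ bounds $E|v_{\cI}|$ by $CAw^{1/2}(\log n)\nu(w)$ plus a term smaller than any power of $n$. This yields the bound $n^{-0.245}$ in \eqref{eq: L1}, which is all that is used below.

\emph{Step 4: marked blocks.}
Round $N$ up to a multiple of $w$, which preserves \eqref{eq: N}. Group the short blocks into consecutive \emph{long blocks} $\cJ$ of length $N$. Put $\eps_1=n^{-0.2}$. Introduce signs $\xi_t\in\{-1,1\}$ which, given $\alpha$, are independent of each other and of $Y$, with $E(\xi_t\mid\alpha)=\eps_1\alpha_t$.

Let $\ell_{\cJ}$ be the density of $\xi_{\cJ}$ with respect to the uniform law. The event that $\cJ$ is marked is
\[
B_{\cJ}=\{\ell_{\cJ}(\xi_{\cJ})>2\}.
\]
By the chain rule, the Kullback--Leibler divergence of the law of $\xi_{\cJ}$ from the uniform law is at most
\[
\eps_1^2\sum_{t\in\cJ}E\{E(\alpha_t\mid\xi_s:s\in\cJ,\,s<t)\}^2 .
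\]
Lemma \ref{Lem: filter}(ii), with $\omega=\eps_1A$, shows that this is $\lesssim N\eps_1^4$. The divergence is also the uniform average of $\ell\log\ell-\ell+1$. This function is non-negative and is at least $(\log2-\frac12)\ell$ for $\ell>2$. Therefore
\begin{equation}\label{eq: PB}
P(B_{\cJ})\lesssim n^{-0.3}.
\end{equation}

Next put $l=\min\cJ-N-1$ and $\phi_{\cJ}=P(B_{\cJ}\mid\F_l)$. The event that $\cJ$ carries a \emph{predicted} mark is
\[
D_{\cJ}=B_{\cJ}\cap\{\phi_{\cJ}>2P(B_{\cJ})\}.
\]
Apply \eqref{eq: cov} to $P(B_{\cJ}\mid\alpha)$, which depends only on $\alpha_{\cJ}$. This gives
\[
P(D_{\cJ})=E\{\phi_{\cJ};\,\phi_{\cJ}>2P(B_{\cJ})\}\le2E\{\phi_{\cJ}-P(B_{\cJ})\}_+\le4\nu(N).
\]
The first part of \eqref{eq: N} now yields
\begin{equation}\label{eq: PD}
\sum_{\cJ}P(D_{\cJ})\to0 .
\end{equation}

For $\cI\subset\cJ$ write $B=B_{\cJ}$, $D=D_{\cJ}$ and $\rho_s=P(D\mid\G_s)$. Then
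\begin{equation}\label{eq: split}
(1-\rho_i)v_{\cI}=v^{(1)}_{\cI}+v^{(2)}_{\cI}+v^{(3)}_{\cI},
\end{equation}
where
\[
v^{(1)}_{\cI}=E(\alpha_{\cI}1_{B\setminus D}\mid\G_i),\qquad v^{(2)}_{\cI}=\Cov(\alpha_{\cI},1_D\mid\G_i),\qquad v^{(3)}_{\cI}=E(\alpha_{\cI}1_{B^c}\mid\G_i).
\]

\emph{Step 5: marks that are not predicted.}
Let $r_s=P(B\setminus D\mid\G_s)$. Conditioning first on $\F_l$ gives $r_l\le2P(B)$. By Lemma \ref{Lem: filter}(i),
\[
Er_s^2\le(1+C\tau A^2)Er_{s-1}^2 .
\]
Since $0\le i-l\le2N$, the second part of \eqref{eq: N} gives $Er_i^2\lesssim P(B)^2$. Now $|v^{(1)}_{\cI}|^2\le A^2wr_i^2$. By \eqref{eq: PB},
\begin{equation}\label{eq: v1}
\tau\sum_{\cI}E\|v^{(1)}_{\cI}\|^2\lesssim n^{-0.1}.
\end{equation}

\emph{Step 6: predicted marks.}
Write $u=v^{(2)}_{\cI}$, which is $\G_i$-measurable, and put $X=\sum_{t\in\cI}u_te_t$. By \eqref{eq: mean} and the Cauchy--Schwarz inequality,
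\[
\Cov(1_D,X\mid\G_i)\ge\eps\|u\|^2-C\tau A^2\rho_iw^{1/2}\|u\|,
\]
and
\[
\Var(X\mid\G_i)\le C(1+\tau A^2w)\|u\|^2\le C\|u\|^2 .
\]
As $X$ is $\G_{\max\cI}$-measurable, $1_D$ may be replaced by $\rho_{\max\cI}$ in the covariance. Another application of Cauchy--Schwarz gives
\[
\tau\|u\|^2\le C\Var(\rho_{\max\cI}\mid\G_i)+C\tau^2A^4w\rho_i^2 .
\]
Sum over $\cI\subset\cJ$. Each time belongs to at most two of the intervals $(i,\max\cI]$, and $\rho_s$ is a martingale with $E\rho_s^2\le P(D)$. The expected sum is thus at most $C(1+\tau^2A^4N)P(D)\le CP(D)$. By \eqref{eq: PD},
\begin{equation}\label{eq: v2}
\tau\sum_{\cI}E\|v^{(2)}_{\cI}\|^2\to0 .
\end{equation}
Doob's inequality and \eqref{eq: PD} also show that, with probability tending to one, $\rho_s\le1/2$ for all $s$ and all $\cJ$.

\emph{Step 7: the information in the past.}
For $\cI\subset\cJ$ put $j=\max(1,\min\cJ-w)$. Let $K_{\cI}$ be the Kullback--Leibler divergence of the conditional law of $(\alpha_u)_{u\ge j}$ given $\G_i$ from its unconditional law. We claim that
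\begin{equation}\label{eq: info}
P\Big(\max_{\cI}K_{\cI}+3\le n^{0.01}\Big)\to1 .
\end{equation}
If $i\le0$ then $K_{\cI}=0$. So assume $i\ge1$, in which case $j-1\le i\le j+N$.

Let $L_i$ be the density of $(Y_1,\ldots,Y_i)$ relative to the null law, and let $\Lambda_{\cI}$ be its conditional density given $\F^j$. Both are evaluated at the data. By Bayes' formula,
\begin{equation}\label{eq: K}
K_{\cI}=E(\log\Lambda_{\cI}\mid\G_i)-\log L_i .
\end{equation}
Factorise $\Lambda_{\cI}$ backwards in time. Since $i\ge j-1$, the counts after time $i$ add nothing once $\F^j$ is given. Hence
\[
\Lambda_{\cI}=\prod_{s\le i}\lambda_s^*(Y_s),\qquad\lambda^*_s(y)=E\{g_s(y,\alpha_s)\mid\F^j,Y_{s+1},\ldots,Y_n\}.
\]
Put $\mu_s^j=E(\alpha_s\mid\F^j,Y_{s+1},\ldots,Y_n)$. By \eqref{eq: Taylor} and $E_0\lambda^*_s=1$,
\[
E\{\lambda_s^*(Y_s)\mid\F^j,Y_{s+1},\ldots,Y_n\}=E_0(\lambda_s^*)^2\le\exp[C\{\tau(\mu_s^j)^2+\tau^2A^4\}].
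\]
Integrating out $Y_1,Y_2,\ldots$ in turn shows that
\[
U_{\cI}=\Lambda_{\cI}\exp\Big[-C\sum_{s\le i}\{\tau(\mu_s^j)^2+\tau^2A^4\}\Big]
\]
has mean at most one. By Jensen's inequality, $E\max_{\cI}\log_+U_{\cI}\le\log(1+n)$.

At most $2N$ of the indices $s\le i$ exceed $j-N$. Therefore, simultaneously for all $\cI$,
\[
\sum_{s\le i}(\mu_s^j)^2\le2NA^2+\sum_{s\le n-N}\ \max_{s+N\le u\le n}(\mu_s^u)^2 .
\]
For fixed $s$, the sequence $\mu_s^u$ is a reverse martingale in $u$. Doob's $L^2$ inequality and the time-reversed Lemma \ref{Lem: filter}(ii) give
\[
E\max_{s+N\le u\le n}(\mu_s^u)^2\le4E(\mu_s^{s+N})^2\lesssim\nu(N)+\tau\lesssim n^{-1/2}.
\]
It follows that $\Psi=\max_{\cI}\log_+\Lambda_{\cI}$ satisfies $E\Psi\lesssim1$.

Both $E(\Psi\mid\G_i)$ and $1/L_i$ are non-negative martingales in $i$, and the second has mean one. By the maximal inequality, with probability tending to one, $E(\Psi\mid\G_i)\le n^{0.005}$ and $L_i\ge1/n$ for all $i$. Substitution in \eqref{eq: K} proves \eqref{eq: info}.

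\emph{Step 8: unmarked blocks.}
We use the entropy inequality to control a direction chosen from the data, in the manner of \cite{RZ2016}. For a unit vector $u$ put $X_u=u^{\T}\xi_{\cI}1_{B^c}$, a function of $\xi_{\cJ}$. On $B^c$ the density of $\xi_{\cJ}$ is at most two, so
\[
E\exp(X_u)\le1+2e^{1/2}<e^2 .
\]
By data processing, the conditional law of $\xi_{\cJ}$ given $\G_i$ has divergence at most $K_{\cI}$ from its unconditional law. The Donsker--Varadhan inequality gives $E(X_u\mid\G_i)\le K_{\cI}+2$, for all unit vectors $u$ at once.

Given $\alpha$ and $Y$, the variable $u^{\T}(\xi_{\cI}-\eps_1\alpha_{\cI})$ has second moment at most one. Hence $\eps_1u^{\T}v^{(3)}_{\cI}\le K_{\cI}+3$. By \eqref{eq: info}, with probability tending to one,
\begin{equation}\label{eq: v3}
\max_{\cI}|v^{(3)}_{\cI}|\le n^{0.21}.
\end{equation}

When $\rho_i\le1/2$, \eqref{eq: split} gives $\|v_{\cI}\|\le2\sum_{k=1}^3\|v^{(k)}_{\cI}\|$. Multiplying by $\|v_{\cI}\|$ and rearranging,
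\[
\|v_{\cI}\|^2\le4\|v_{\cI}\|\,\|v^{(3)}_{\cI}\|+8\|v^{(1)}_{\cI}\|^2+8\|v^{(2)}_{\cI}\|^2 .
\]
The last two terms are dealt with by \eqref{eq: v1} and \eqref{eq: v2}. On the event \eqref{eq: v3}, the first contributes at most $C\tau n^{0.21}\sum_{\cI}|v_{\cI}|$ to \eqref{eq: goal2}. By \eqref{eq: L1}, this has mean
\[
\lesssim n^{-0.5+0.21+0.51-0.245}=n^{-0.025}.
\]
This proves \eqref{eq: goal2} and the proposition.
\end{proof}

\vspace{2mm}
\centerline{\textit{Proof of Theorem \ref{Thm: approx}}}

If $p=\infty$, let $\alpha^*=\alpha$. Otherwise choose $A'=(C\log n)^{1/p}$ so that $P(|\alpha_t|>A')\le n^{-20}$, and let $\alpha_t^*$ be $\alpha_t1_{\{|\alpha_t|\le A'\}}$ minus its mean. Then $E(\alpha_t-\alpha^*_t)^2=O(n^{-10})$. Replacing $\alpha$ by $\alpha^*$ changes $P_n$ by at most $M\eps\sum_tE|\alpha_t-\alpha_t^*|=o(1)$ in total variation. It changes each covariance by $O(n^{-5})$, and hence changes $\tilde P_n$ by $o(1)$. It does not increase the mixing coefficients.

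The sequence $\alpha^*$ is bounded by $A=O((\log n)^{1/p})$, and $\sum_{h\le n}\nu(h)=O(\log^3n)$. Put
\[
a_n=\sup_{h\ge n^{1/3}}\frac{\bar\nu(h)}{\Theta_p(h)},\qquad\omega_n=\max\Big(a_n^{1/4},\frac1{\log n}\Big),\qquad N=\lceil\omega_nn^{1/2}(\log n)^{1-2/p}\rceil .
\]
Then $a_n\to0$, $n\nu(N)/N=O(a_n/\omega_n^2)\to0$ and $\tau A^2N=O(\omega_n\log n)$. Proposition \ref{Prop: core} applies and gives $\|P_n-\tilde P_n\|_{TV}\to0$.

The inequality of \cite{Davydov1968}, with eighth moments, gives $|\gamma(s,t)|\le C\nu(|t-s|)^{3/4}$. This bound is square summable, so $\Omega_n$ is bounded. Comparison with the covariances of $\alpha^*$ also gives $|\gamma(s,t)|\lesssim1/(1+|t-s|)$, so $|\zeta_t|\lesssim1$.

Now work under $Q_n$. Let $\zeta'_t$ be $\zeta_t$ with the lags greater than $H=\lceil n^{1/4}\rceil$ removed. Then $E(\zeta_t-\zeta_t')^2\lesssim1/H$. The $\zeta'_t$ are $H$-dependent, so $\Var\sum_t\zeta_t'^2\lesssim nH$. Hence $n^{-1}\sum_t\zeta_t^2-\Omega_n\to0$ in probability. The martingale central limit theorem of \cite{McLeish1974} gives the limit law of $n^{-1/2}S_n$.

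Since $\tau^3\sum_t|\zeta_t|^3\to0$, expanding the logarithm of \eqref{eq: Ptilde} gives \eqref{eq: LAN} for $d\tilde P_n/dQ_n$. This logarithm is tight, and $L_n-d\tilde P_n/dQ_n\to0$ in $L^1(Q_n)$. So \eqref{eq: LAN} holds for $L_n$. Mutual contiguity follows from Le Cam's first lemma. \qed

\vspace{2mm}
\centerline{\textit{Proof of Theorem \ref{Thm: optimal}}}

It suffices to argue along subsequences on which $I_n$, $J_n$ and $\Omega_n$ converge. Let $U_n=n^{-1/2}\sum_te_tx_t$. Under $Q_n$ it has variance $I_n$ and covariance $J_n$ with $n^{-1/2}S_n$. The preceding argument, applied to linear combinations, shows that the two are jointly asymptotically normal. Standard GLM theory \citep{FK1985} gives $n^{1/2}(\hat\beta-\beta_0)=I_n^{-1}U_n+o_p(1)$.

The part $\frac12\sum_t\gamma(t,t)q_t$ of $S_n$ has gradient $-nJ_n+O_p(n^{1/2})$ at $\beta_0$, and second derivatives $O(n)$. The other part is $\frac12e^{\T}\Gamma e$, where $\Gamma$ is the covariance matrix of $\alpha$ with its diagonal removed. The operator norm of $\Gamma$ is $\lesssim1$. Also
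\[
e(\hat\beta)=e-G(\hat\beta-\beta_0)+r,\qquad|r|=O_p(n^{-1/2}),
\]
where $G$ has rows $\sigma_t^2x_t^{\T}$. We have $E|G^{\T}\Gamma e|^2\lesssim n$, $E|\Gamma e|^2\lesssim n$ and $|e(\hat\beta)-e|=O_p(1)$. So estimation changes $e^{\T}\Gamma e$ by $O_p(n^{o(1)})$. Finally, $V_n(\beta)$ is Lipschitz near $\beta_0$, uniformly in $n$. Therefore
\[
T_n=V_n^{-1/2}S_n^\dagger+o_p(1),\qquad S_n^\dagger=n^{-1/2}S_n-J_n^{\T}I_n^{-1}U_n .
\]
The variable $S_n^\dagger$ has variance $V_n$, is uncorrelated with $U_n$, and has covariance $V_n$ with $n^{-1/2}S_n$.

For bounded $u_n$, the null law at $\beta_0+n^{-1/2}u_n$ has log-likelihood ratio $u_n^{\T}U_n-\frac12u_n^{\T}I_nu_n+o_p(1)$ with respect to $Q_n$. By Le Cam's third lemma, $T_n\to N(0,1)$ under these laws. By the same lemma and \eqref{eq: LAN}, $T_n-cV_n^{1/2}\to N(0,1)$ under $P_n$. This gives the level and the power.

For the upper bound take $u_n=cI_n^{-1}J_n$. The log-likelihood ratio of $P_n$ to this null law is
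\[
cS_n^\dagger-\tfrac12c^2V_n+o_p(1),
\]
and $V_n^{-1/2}S^\dagger_n\to N(0,1)$ under that null law. The Neyman--Pearson lemma bounds the power of every test of asymptotic level $\vartheta$ by \eqref{eq: power}. \qed

\vspace{2mm}
\centerline{\textit{Proof of Theorems \ref{Thm: necessary} and \ref{Thm: slow}}}

\emph{Theorem \ref{Thm: slow}(a).}
By the chain rule and \eqref{eq: Taylor}, the divergence of $P_n$ from $Q_n$ is at most $C\sum_t(\tau E\mu_t^2+\tau^2)$. Apply Lemma \ref{Lem: filter}(ii) with $s_0=\max(0,t-\lceil1/\tau\rceil)$. Conditioning on $\F_{s_0}$ in addition to $\G_{t-1}$ can only increase $E\mu_t^2$, so $E\mu_t^2\le C\tau^d$. The divergence is thus $O(n\tau^{1+d})\to0$.

\emph{The latent process.}
The remaining statements use rare long episodes, as do the classical counterexamples to the central limit theorem in \cite{Davydov1973}. We choose powers of two $h_1<h_2<\cdots$, frequencies $f_k$ and amplitudes $A_k$.

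For Theorem \ref{Thm: necessary} take
\[
f_k=\tfrac18\min\{\bar\nu(h_k),\Theta_p(h_k)\log h_k\},\qquad A_k=(\log h_k)^{1/p}.
\]
Since $\bar\nu$ is non-increasing, the $h_k$ can be chosen so that $\liminf f_k/\Theta_p(h_k)>0$. They can be chosen so that this limit is infinite when $\limsup\bar\nu/\Theta_p=\infty$. For Theorem \ref{Thm: slow}(b) take $\bar\nu(h)=h^{-d}$, $f_k=h_k^{-d}/8$ and $A_k=1$. In both cases we thin the sequence so that
\[
h_1\ge4,\qquad h_{k+1}\ge e^{h_k},\qquad f_{k+1}A_{k+1}\le\tfrac12f_kA_k,\qquad\sum_kf_kA_k^2\le1 .
\]

Independently for each $k\ge1$ and $s\in\mathbb Z$, an episode of type $k$ starts at $s$ with probability $f_k/h_k$. It covers the times $s,\ldots,s+h_k-1$. It carries the values $A_k\chi$, where $\chi$ is a uniformly chosen row of a fixed Hadamard matrix of order $h_k$, multiplied by a fair sign. The entries of $\chi$ are centred and uncorrelated.

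Almost surely each time is covered by finitely many episodes. Let $\alpha^\circ_t$ be the value carried at $t$ by the covering episode of highest type, with ties resolved in favour of the latest start. If there is none, use an independent fair sign. The process $\alpha^\circ$ is stationary, centred and uncorrelated, with variance in $[1,2]$. Let $\alpha$ be $\alpha^\circ$ scaled to unit variance. If $A_k\equiv1$ its values are $\pm1$. If $p<\infty$, Condition \ref{Cond: tail} holds because $\sum_kf_kh_k^{1/4}<\infty$.

Suppose that no episode starting at or before time $0$ reaches time $h$. Then $(\alpha_t)_{t\ge h}$ agrees with a sequence built only from the variables attached to positive times, and that sequence is independent of $\F_0$. Therefore
\begin{equation}\label{eq: episode mixing}
\nu(h)\le2\sum_{k:\,h_k>h}f_k\le\bar\nu(h).
\end{equation}

\emph{The sample sizes.}
Write $h=h_k$. Let $\sigma_*^2>0$ be a lower bound for the $\sigma_t^2$, and put $C_1=288M^2/\sigma_*^4$. For Theorem \ref{Thm: necessary} take
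\[
n=\left\lfloor\left(\frac{cA_k^2h}{3C_1\log h}\right)^2\right\rfloor ,
\]
and for Theorem \ref{Thm: slow}(b) take $n=\lceil h^{1+d}\log h\rceil$. With the stated values of $\tau$, in both cases and for large $k$,
\begin{equation}\label{eq: sizes}
n\ge2h,\qquad\tau A_k^2h\ge C_1\log n,\qquad\eps A_k\to0,\qquad n\eps f_kA_k=o(n^{1/2}).
\end{equation}
Let $E_k$ be the event that an episode of type $k$ starts in $[1,n-h+1]$. Then
\[
P(E_k)\ge1-\exp\{-nf_k/(2h)\}.
\]
In the first case $nf_k/h$ is of exact order $f_k/\Theta_p(h)$. In the second case it tends to infinity. So $\liminf P(E_k)>0$, and $P(E_k)\to1$ wherever power one is claimed. Given $E_k$, the first such episode meets another of type at least $k$ with probability at most $2\sum_{j\ge k}f_j\to0$.

\emph{The score test.}
Delete all episodes of type at least $k$, keeping the scaling, and call the result $\alpha^-$. It is centred and uncorrelated, with variance tending to one. It is bounded by $A_{k-1}$ and is $h_{k-1}$-dependent, where $h_{k-1}\le\log n$. Proposition \ref{Prop: core} applies to it with $N=\lceil n^{1/2}\rceil$.

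Let $Y^-$ be counts generated from $\alpha^-$, independent of $E_k$. The proofs of Theorems \ref{Thm: approx} and \ref{Thm: optimal} give
\[
T_n(Y^-)-n^{1/2}\tau V_{n,1}^{1/2}\to N(0,1),\qquad\hat\beta(Y^-)-\beta_0=O_p(n^{-1/2}).
\]
Generate $Y$ and $Y^-$ from the same uniform variables, one for each trial. The expected number of times at which they differ is at most $Cn\eps\sum_{j\ge k}f_jA_j$. This is $o(n^{1/2})$ by \eqref{eq: sizes}.

The GLM log-likelihood is concave, with curvature of order $n$ near $\beta_0$. So these changes move $\hat\beta$ by $o_p(n^{-1/2})$. Here $S_n=\frac12\sum_tq_t$ is a sum of bounded terms with bounded derivatives in $\beta$, and hence
\begin{equation}\label{eq: stable}
T_n(Y)-T_n(Y^-)=o_p(1),\qquad\hat\beta(Y)-\beta_0=O_p(n^{-1/2}).
\end{equation}
In Theorem \ref{Thm: slow}(b) we have $n^{1/2}\tau\to0$, so the power of the score test tends to $\vartheta$.

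\emph{The scan test.}
Put $x=M(2h\log n)^{1/2}$. Reject $H_0$ when
\[
\max_{1\le s\le n-h+1}\ \max_\chi\ \Big|\sum_{u=1}^h\chi_u\,e_{s+u-1}(\hat\beta)\Big|>2x ,
\]
where $\chi$ ranges over the rows of the Hadamard matrix. Under the null and, by \eqref{eq: stable}, under the alternative, replacing $\hat\beta$ by $\beta_0$ changes the statistic by $O_p(hn^{-1/2})=o_p(x)$.

Under $Q_n$, Hoeffding's inequality shows that the statistic computed at $\beta_0$ exceeds $x$ with probability at most $2n^2\exp\{-2x^2/(hM^2)\}=2n^{-2}$. So the size tends to zero. By contiguity it does so along every sequence $\beta_n=\beta_0+O(n^{-1/2})$.

Under the alternative, suppose the sample contains an episode of type $k$ that is nowhere overwritten. Given $\alpha$, the sum matched to its position and pattern has absolute mean at least $\sigma_*^2\eps A_kh/3$. By \eqref{eq: sizes} this is at least $4x$. Hoeffding's inequality shows that the test then rejects with probability tending to one. So it rejects on $E_k$, apart from an event of probability $o(1)$. This proves Theorem \ref{Thm: necessary}(a) and Theorem \ref{Thm: slow}(b).

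Finally, reject when either the score test or the scan test rejects. This test has asymptotic level $\vartheta$. By \eqref{eq: stable} and the independence of $Y^-$ and $E_k$, its power exceeds that of the score test by at least
\[
P(E_k)\,\Phi(z-cV_{n,1}^{1/2})-o(1).
\]
This is bounded away from zero, which proves Theorem \ref{Thm: necessary}(b). \qed

\end{document}
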